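# Anisotropic interpolatory subdivision: convergence for all orders and sharp regularity for large orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the anisotropic interpolatory subdivision schemes that Charina, Donatelli, Romani and Turati proposed as grid transfer operators, and their extension to all diagonal dilation matrices $M$ in $d$ variables. We prove that the schemes converge for every order $n$, and that their limits are $C^1$ if $M=\operatorname{diag}(2,m)$ and $n\ge2$. For fixed $M$, $d\ge 2$ and all sufficiently large $n$, they have the Hölder exponent of the tensor product Dubuc–Deslauriers schemes if and only if the largest entry of $M$ is odd. For $M=mI_d$ with $m$ even, we determine the linear growth rate of the exponent.

## 1. Introduction

In this paper, we analyze a family of interpolatory subdivision schemes $\mathcal S_{\mathbf a_{M,n}}$, $n\in\mathbb N$, with dilation matrices
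$$M=\operatorname{diag}(m_1,\dots,m_d),\qquad m_j\in\mathbb N,\quad m_j\ge2,\qquad m_*:=\max_j m_j. \tag{1.1}$$
For $M=\operatorname{diag}(2,m)$ with $m$ odd, Charina, Donatelli, Romani and Turati [2] introduced these schemes for semi-coarsening in multigrid. Their main result [2, Theorem 3.8] gives the support and the symmetry of the masks and the reproduction of polynomials of degree $2n-1$. Reproduction in the limit presupposes convergence. This is checked in [2] for $n\in\{1,2\}$ and $m\in\{3,5\}$, by the joint spectral radius method of [3].

The case $M=2I_2$ is due to Han and Jia [10], who analyzed the first members of the family by computation. Conti, Deng and Hormann [6] found a closed formula for these symbols. They report experiments for $n\le20$ and leave convergence open. We know of no proof of convergence for all $n$ in either family.

We extend [2, Theorem 3.8] to every $M$ in (1.1) and add the following results. Here $\alpha_{M,n}$ is the Hölder exponent of $\mathcal S_{\mathbf a_{M,n}}$, and $\alpha^\otimes_{M,n}$ is that of the tensor product $2n$-point Dubuc–Deslauriers scheme.

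* The schemes converge for all $d$, $M$ and $n$ (Theorem 3.6).
* If $M=\operatorname{diag}(2,m)$ and $m,n\ge2$, then $\alpha_{M,n}>1$ (Theorem 4.5).
* If $m_*$ is odd, as in [2], then $\alpha_{M,n}=\alpha^\otimes_{M,n}$ for all $n\ge n_0(M)$ (Theorem 4.7). No interpolatory scheme with the same reproduction degree and the same bounding box of the mask has a larger exponent.
* If $m_*$ is even and $d\ge2$, then $\limsup_n\alpha_{M,n}/\alpha^\otimes_{M,n}<1$. For $M=mI_d$ with $m$ even (Theorem 4.9),
$$\lim_{n\to\infty}\frac{\alpha_{M,n}}n=-2\log_m\cos\frac{\pi}{2(m^d+1)} .$$
For the Han–Jia schemes this limit is about $0.145$, against $0.415$ for the tensor product schemes.

We claim no novelty for $d=1$. There, linear growth of the regularity for even dilations and logarithmic growth for odd ones are known from work on Daubechies scaling functions [1, 4, 13]. Transfer operators and periodic orbits are classical tools for such estimates [4, 5]. The difficulty for $d\ge2$ is that the symbols may change sign and lack the high order smoothing factors of the univariate case. We handle this by an absolute bound for the differences of consecutive univariate symbols (Lemma 3.2) and by a reduction to mixed differences (Proposition 4.3).

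Section 2 fixes the notation. In Section 3, we define the schemes and prove their convergence. Section 4 deals with their regularity, and Section 5 lists open questions.

## 2. Background

In subsection 2.1 we recall basic facts about subdivision. In subsection 2.2 we quote a result on Taylor coefficients.

Constants $C$ and $O(\cdot)$ depend only on $M$. Constants $C_n$ may also depend on $n$ and on other fixed parameters, but never on the level $\ell$ or on the frequency.

### 2.1. Subdivision schemes

A finitely supported mask $\mathbf p$ has the symbol $p(z)=\sum_\beta \mathrm p(\beta)z^\beta$ and defines the operator
$$(\mathcal S_{\mathbf p}c)(\beta)=\sum_{\gamma\in\mathbb Z^d}\mathrm p(\beta-M\gamma)c(\gamma).$$
The scheme is *interpolatory* if $\mathrm p(M\beta)=\delta_{\beta,0}$. It is *convergent* if for every bounded $c$ there is a uniformly continuous $F$ with $\sup_\beta|F(M^{-\ell}\beta)-\mathcal S_{\mathbf p}^\ell c(\beta)|\to0$. The limit $\phi$ for $c=\delta$ has compact support. The *Hölder exponent* of the scheme is the supremum of all $\alpha$ with $\phi\in C^\alpha$. Unlike in [2], it may exceed $1$.

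Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $P(x)=p(e^{-\mathrm ix})/\det M$ be the *normalized symbol*. The sequence $c^{(\ell)}=\mathcal S^\ell_{\mathbf p}\delta$ has the Fourier series
$$\hat c^{(\ell)}(x)=(\det M)^\ell\prod_{h=0}^{\ell-1}P(M^hx). \tag{2.1}$$
For a convergent interpolatory scheme, $\phi(M^{-\ell}\beta)=c^{(\ell)}(\beta)$ and $\hat\phi(\xi)=\prod_{h\ge1}P(M^{-h}\xi)$. Summing over preimages in $\mathbb T^d$, we define the transfer operator $T$ and note that
$$Tf(\xi):=\sum_{Mx=\xi}|P(x)|f(x),\qquad \int_{\mathbb T^d}|\hat c^{(\ell)}|\,f=\int_{\mathbb T^d}T^\ell f. \tag{2.2}$$

### 2.2. Singularity analysis

**Theorem 2.1** ([8, Theorem VI.3 and Corollary VI.1]). *Let $f(w)=\sum f_nw^n$ be analytic in $\Omega=\{|w|<2\}\setminus[1,2)$, and let $a\in\mathbb R\setminus\{0,-1,\dots\}$. If $|f(w)|\le K|1-w|^{-a}$ in $\Omega$, then $|f_n|\le C(a)Kn^{a-1}$ for $n\ge1$. If $f(w)\sim (1-w)^{-a}$ as $w\to1$ in $\Omega$, then $f_n\sim n^{a-1}/\Gamma(a)$.*

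## 3. Anisotropic interpolatory subdivision

In subsection 3.1, we estimate the univariate symbols. We use them to define the multivariate schemes in subsection 3.2 and to prove convergence in subsection 3.3.

### 3.1. Univariate case

Let $m\ge2$. The $2n$-point Dubuc–Deslauriers scheme [7] takes its new values on $[\beta,\beta+1]$ from the polynomial that interpolates the data at $\beta-n+1,\dots,\beta+n$. It is exact for polynomials of degree $2n-1$. Its mask is symmetric and supported in $\{1-mn,\dots,mn-1\}$. We denote its symbol by $a_{m,n}$ and its normalized symbol by $A_n$, and set $a_{m,0}=A_0=0$. Put
$$s=\sin^2\frac x2,\qquad \sigma=\sin^2\frac{mx}2=\chi(s),\qquad \chi(s)=m^2s\prod_{h=1}^{m-1}\Big(1-\frac{s}{\sin^2(\pi h/m)}\Big), \tag{3.1}$$
and
$$\tau_m=\sin^2\frac\pi{2m}\le\frac12,\qquad \kappa_m=\frac1m\tan\frac{\pi}{2m}.$$
For $n\ge1$, interpolation gives $\sum_{mx=\xi}A_n(x)=1$. Moreover, $A_n$ is a polynomial in $s$ of degree less than $mn$. By exactness, it is divisible by $(\sigma/s)^n$ and equals $1+O(s^n)$ as $s\to0$. We work with the trigonometric polynomials
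$$D_k=A_{k+1}-A_k,\qquad q_k=\frac s\sigma D_k,\qquad Q_n=\frac s\sigma A_n=\sum_{k<n}q_k. \tag{3.2}$$
Note that $q_0=m^{-2}$.

We call $x\in\mathbb T$ *low* if $s<\tau_m$, and *high* otherwise. Every $\xi\ne\pi$ has exactly one low preimage, and $\pi$ has none. Since $\chi(s)/s$ decreases on $[0,\tau_m]$ and $\chi(\tau_m)=1$, we have $s\le\tau_m\sigma$ at low points.

The function $\psi(w)=\sin^2(\frac1m\arcsin\sqrt w)$ is analytic in $\mathbb C\setminus[1,\infty)$ and satisfies $\chi(\psi(w))=w$. In particular, $\psi'$ has no zeros. Near $w=1$, $\psi$ is a power series in $\sqrt{1-w}$,
$$\psi(w)=\tau_m-\frac{\sin(\pi/m)}{m}\sqrt{1-w}+\cdots. \tag{3.3}$$
For $s\in[0,1]$, including the boundary values of $\psi$ on the cut, we have
$$\psi(w)=s\iff s\le\tau_m\ \text{ and }\ w=\chi(s). \tag{3.4}$$

The nonnegativity in part (i) of the next lemma is known, see e.g. [11].

**Lemma 3.1.** *Let $n\ge1$.*

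*(i) For $s>0$ we have $A_n=\sigma^nR_n(s)$, where $R_n$ is a polynomial in $1/s$ with nonnegative coefficients and no constant term, and*
$$\sum_{n\ge1}R_n(s)w^{n-1}=\frac{\psi'(w)}{s-\psi(w)}.$$

*(ii) We have $0\le Q_n\le\tau_m$ at low points and $0\le Q_n\le\frac12\tau_m\sigma^{n-1}$ at high points.*

*(iii) Uniformly for $s\ge3/4$,*
$$R_n(s)=\frac{1-\tau_m}{s-\tau_m}\,\frac{\kappa_m}{\sqrt{\pi n}}+O(n^{-3/2}),\qquad Q_n=O(n^{-1/2}),\qquad q_n=O(n^{-3/2}).$$

*Proof.* (i) By the properties of $A_n$ listed above, $R_n=A_n/\sigma^n$ is the principal part of $\chi^{-n}$ at $0$. Its coefficients are nonnegative by (3.1). Substituting $z=\psi(w)$ in $R_n(s)=\operatorname{Res}_{z=0}\chi(z)^{-n}/(s-z)$ gives the generating function.

(ii) By (i) and interpolation, $0\le A_n\le1$. This settles the low points. Both $\pm\pi/m$ are preimages of $\pi$, so $R_n(\tau_m)=A_n(\pi/m)\le\frac12$. Now use that $Q_n=\sigma^{n-1}sR_n(s)$ and that $sR_n(s)$ is nonincreasing.

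(iii) By (3.4), $|s-\psi(w)|$ is bounded below for $s\in[\frac34,1]$ and $w\in\Omega$. By (3.3), the generating function equals
$$\frac{\sin(\pi/m)}{2m(s-\tau_m)}(1-w)^{-1/2}+c(s)+O(|1-w|^{1/2})$$
uniformly on this set. Theorem 2.1 gives the first two claims. Then $q_n=s\sigma^{n-1}(\sigma R_{n+1}-R_n)$ is $O\big(\sigma^{n-1}(1-\sigma)n^{-1/2}+n^{-3/2}\big)=O(n^{-3/2})$. ∎

The strict inequality in part (ii) below is what yields convergence.

**Lemma 3.2.**

*(i) For $k\ge0$, we have $|D_k|\le2\sigma^k$, $|q_k|\le2\sigma^{(k-1)_+}$ and $|q_k|\le C/(k+1)$. Moreover, $\sum_k|q_k|\le C$.*

*(ii) For every $n\ge1$,*
$$\max_{\xi\in\mathbb T}\sum_{mx=\xi}\ \sum_{k<n}|q_k(x)|<1 .$$

*(iii) For $n\ge2$, we have $\sum_{mx=\xi}Q_n(x)\le1/m$, with strict inequality if $\xi\neq\pi$.*

*Proof.* By symmetry, let $0\le\xi\le\pi$. At all preimages of $\xi$ we have $\sigma=\sin^2(\xi/2)$. Put $t=\cos(\xi/2)=\sqrt{1-\sigma}$.

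*Step 1 (a formula for $D_k$).* By Bessel's interpolation formula, the polynomial that interpolates $e^{\mathrm i\xi u}$ at $u=\pm\frac12,\dots,\pm(n-\frac12)$ is $\sum_{k<n}e_k(u)$, where
$$e_k(u)=\sigma^kp_k(u)\Big(\cos\frac\xi2+\frac{2\mathrm iu}{2k+1}\sin\frac\xi2\Big),\qquad p_k(u)=\frac1{(2k)!}\prod_{h=1}^k\big((2h-1)^2-4u^2\big).$$
Let $u_\varepsilon=\varepsilon/m-1/2$. Applying the schemes to the data $(e^{\mathrm i\xi\beta})_\beta$, we get
$$D_k(x)=\frac{e^{\mathrm i\xi/2}}m\sum_{\varepsilon=0}^{m-1}e_k(u_\varepsilon)e^{-\mathrm i\varepsilon x},\qquad mx=\xi. \tag{3.5}$$
For $k\ge1$ and $|u|\le\frac12$, we have $0\le p_k(u)\le c_k:=4^{-k}\binom{2k}k\le k^{-1/2}$. Hence
$$|D_k|\le\sigma^kk^{-1/2}(t+1/k).$$
Claim (i) follows, since $t\sigma^{k-1}\le Ck^{-1/2}$ and $t\sum_{k\ge1}\sigma^{k-1}k^{-1/2}\le C$.

*Step 2 (claim (ii) for $m=2$).* At the two preimages, $\cos x=\pm t$. By (3.5) and the binomial series,
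$$q_k(x)=\pm\tfrac14(1\mp t)\,t\,c_k\sigma^{k-1}\quad(k\ge1),\qquad t\sum_{k=1}^{n-1}c_k\sigma^{k-1}\le\frac1{1+t}. \tag{3.6}$$
The sum in (ii) is the continuous function $\frac12+\frac t2\sum_{k=1}^{n-1}c_k\sigma^{k-1}$. It equals $\frac12$ for $t=0$ and is less than $1$ for $t>0$.

*Step 3 (summation by parts).* Let $m\ge2$ and $k\ge1$. We multiply (3.5) by $4s=2-e^{\mathrm ix}-e^{-\mathrm ix}$ and use $e_k(\pm\frac12)=0$ and $e_k(-u)=\overline{e_k(u)}$. This gives
$$4sD_k(x)=-\frac{b_k}m+\frac{e^{\mathrm i\xi/2}}m\sum_{\varepsilon=1}^{m-1}\gamma_{k,\varepsilon}e^{-\mathrm i\varepsilon x}, \tag{3.7}$$
where $\gamma_{k,\varepsilon}=2e_k(u_\varepsilon)-e_k(u_{\varepsilon-1})-e_k(u_{\varepsilon+1})$ and
$$b_k=2\operatorname{Re}\big(e^{\mathrm i\xi/2}e_k(u_1)\big)=2\sigma^kp_k(u_1)\Big(1-\sigma-\frac{2u_1\sigma}{2k+1}\Big).$$
Since $-\frac12<u_1\le0$, we have $b_k\ge0$, and the polynomial $b_1/\sigma$ is positive for $\sigma<1$. Summing (3.7) over the preimages gives $\sum_xq_k(x)=-b_k/(4\sigma)$. This proves (iii).

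Now let $0<\xi<\pi$. By Lemma 3.1(ii), $A_n\to0$ at the high preimages, so $A_n(\xi/m)\to1$. Inverting (3.5), we obtain $\sum_{k\ge0}e_k(u_\varepsilon)=e^{\mathrm i\xi u_\varepsilon}$. Since $e_0$ is linear and $\psi(\sigma)=\sin^2\frac{\xi}{2m}$, it follows that
$$\sum_{k\ge1}b_k=\frac{4\sigma}m-4\psi(\sigma),\qquad \sum_{k\ge1}\gamma_{k,\varepsilon}=4\psi(\sigma)e^{\mathrm i\xi u_\varepsilon}. \tag{3.8}$$

*Step 4 (signs).* Let $k\ge1$ and $0\le u<\frac12$, and let $z$ run through the zeros $\frac12,-\frac12,\frac32,-\frac32,\dots$ of $p_k$. The sum $-p_k'/p_k=\sum_z(z-u)^{-1}$ alternates, with terms of nonincreasing modulus. It therefore lies between $0$ and its first term. Thus $p_k'\le0$ and
$$p_k''/p_k=(p_k'/p_k)^2-\sum_z(z-u)^{-2}\le0.$$
So $p_k$ is concave on $[-\frac12,\frac12]$, and the odd function $g(u)=up_k(u)$ is concave on $[0,\frac12]$.

Consequently, $\gamma_{k,\varepsilon}$ has nonnegative real and imaginary parts if $u_\varepsilon>0$. (If $u_{\varepsilon-1}<0$, then $u_\varepsilon=\frac1{2m}$ and we use $3g(u_\varepsilon)\ge g(3u_\varepsilon)$.) If $u_\varepsilon=0$, then $\gamma_{k,\varepsilon}\ge0$. Also, $\gamma_{k,m-\varepsilon}=\overline{\gamma_{k,\varepsilon}}$. By (3.8), $\sum_k|\gamma_{k,\varepsilon}|$ is at most $4\sqrt2\,\psi(\sigma)$, and it equals $4\psi(\sigma)$ if $\varepsilon=m/2$.

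*Step 5 (claim (ii) for $m\ge3$).* For $\varepsilon\ne m/2$, the Cauchy–Schwarz inequality and orthogonality give
$$\frac1m\sum_{mx=\xi}\big|\gamma_{k,\varepsilon}e^{-\mathrm i\varepsilon x}+\gamma_{k,m-\varepsilon}e^{-\mathrm i(m-\varepsilon)x}\big|\le\sqrt2\,|\gamma_{k,\varepsilon}|.$$
Pairing the terms of (3.7) in this way, we find
$$\sum_{k\ge1}\sum_{mx=\xi}s|D_k|\le\frac\sigma m-\psi(\sigma)+(m-1)\psi(\sigma).$$
We divide by $\sigma$, use $\psi(\sigma)\le\tau_m\sigma$ and add the contribution $1/m$ of $k=0$. The sum in (ii) is then at most $2/m+(m-2)\tau_m$, by continuity also for $\xi\in\{0,\pi\}$. This bound equals $11/12$ for $m=3$. For $m\ge4$ it is at most $\frac12+\frac{\pi^2}{32}<1$. ∎

### 3.2. Multivariate case

**Definition 3.3.** For $n\in\mathbb N$ and $M$ in (1.1), the scheme $\mathcal S_{\mathbf a_{M,n}}$ has the symbol
$$a_{M,n}(z)=\sum_{k\in\mathbb N_0^d,\ |k|<n}\ \prod_{j=1}^d\big(a_{m_j,k_j+1}(z_j)-a_{m_j,k_j}(z_j)\big). \tag{3.9}$$

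This is Smolyak's combination [12] of the univariate schemes. For $d=2$, summation over $k_1$ gives the formulas in [2, Definition 3.2] and [6, Proposition 3.3].

A univariate function of $x_j$ is always taken with $m=m_j$. We write $s_j,\sigma_j$ accordingly, and put $\bar s=\max_js_j$ and $\bar\sigma=\max_j\sigma_j=\bar s(Mx)$. Let $A_{M,n}$ be the normalized symbol, let $T$ be its transfer operator, and let
$$Q_{M,n}=A_{M,n}\prod_j\frac{s_j}{\sigma_j}=\sum_{|k|<n}\prod_jq_{k_j}(x_j).$$
For any coordinate $i$, summation over $k_i$ gives
$$Q_{M,n}(x)=\sum_{\nu<n}B_\nu\,Q_{n-\nu}(x_i), \tag{3.10}$$
where $(B_\nu)$ is the convolution of the sequences $(q_k(x_j))_k$, $j\ne i$. For $\emptyset\ne J\subset\{1,\dots,d\}$, let $M_J=\operatorname{diag}(m_j)_{j\in J}$. Since $D_k(0)=\delta_{k,0}$, we have $A_{M,n}(x)=A_{M_J,n}(x_J)$ if $x_j=0$ for all $j\notin J$.

We need one uniform and one pointwise estimate for these symbols.

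**Lemma 3.4.** *If some coordinate of $x$ is high, then $|Q_{M,n}|\le Cn^d\bar\sigma^{(n-d)_+}$. For all $x$ and $0\le r\le(n-d)_+$,*
$$|Q_{M,n}|\,\bar s^{\,r}\le Cn^d\max\{\bar s,\tfrac12\}^r\,\bar\sigma^r. \tag{3.11}$$

*Proof.* Let $x_i$ be high. Lemmas 3.1(ii) and 3.2(i) give $Q_{n-\nu}(x_i)\le\bar\sigma^{n-\nu-1}$ and $|B_\nu|\le Cn^{d-1}\bar\sigma^{(\nu-d+1)_+}$ in (3.10). Both claims follow. If all coordinates are low, then $\bar s\le\bar\sigma/2$, and $|Q_{M,n}|\le C$ by Lemma 3.2(i). ∎

**Lemma 3.5.** *Fix $x$ with $b\ge1$ high coordinates. Suppose that all $\sigma_j$ are positive and that $\sigma_j<\sigma_i$ for $j\ne i$. Then there is $c\neq0$ such that, as $n\to\infty$,*

*(i) $A_{M,n}(x)\sim c\,n^{-1/2}\sigma_i^n$ if $\sigma_i<1$,*

*(ii) $A_{M,n}(x)\sim c\,n^{1/2-b}$ if $m_i$ is odd and $x_i=\pi$.*

*Proof.* By (3.9) and Lemma 3.1(i),
$$G(w):=\sum_{n\ge1}A_{M,n}(x)w^{n-1}=(1-w)^{d-1}\prod_{j=1}^d\frac{\sigma_j\psi_j'(\sigma_jw)}{s_j-\psi_j(\sigma_jw)}.$$
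The $j$-th quotient is meromorphic and has no zeros in $\mathbb C\setminus[1/\sigma_j,\infty)$. By (3.4), it has a simple pole at $w=1$ if $x_j$ is low, and no other pole. As $b\ge1$, the factor $(1-w)^{d-1}$ cancels these poles. So $G$ is analytic in $\mathbb C\setminus[1/\sigma_i,\infty)$.

By (3.3), as $w\to1/\sigma_i$, the function $G$ is asymptotic to a nonzero multiple of $(1-\sigma_iw)^{-1/2}$ in case (i), and of $(1-w)^{b-3/2}$ in case (ii). Theorem 2.1 gives the claims. ∎

### 3.3. Convergence and reproduction property of $\mathcal S_{\mathbf a_{M,n}}$

**Theorem 3.6.** *Let $d,n\in\mathbb N$ and let $M$ be as in (1.1). Then*

*(i) $\mathbf a_{M,n}$ is supported in $\{\beta\in\mathbb Z^d:\sum_j\lfloor|\beta_j|/m_j\rfloor\le n-1\}$,*

*(ii) $\mathbf a_{M,n}$ is interpolatory and symmetric in each coordinate,*

*(iii) $\mathcal S_{\mathbf a_{M,n}}$ converges and reproduces polynomials of total degree at most $2n-1$.*

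*Proof.* *Step 1 (algebraic properties).* The $k$-th term of (3.9) is symmetric and supported in the box $|\beta_j|<m_j(k_j+1)$. For $k\ne0$, its mask vanishes on $M\mathbb Z^d$. This gives (i) and (ii).

Now sample a monomial with exponent $\nu$, $|\nu|\le2n-1$. The $k$-th term annihilates these data unless $k_j\le\lfloor\nu_j/2\rfloor$ for all $j$. All such $k$ occur in (3.9), and their terms add up to $\prod_ja_{m_j,\lfloor\nu_j/2\rfloor+1}(z_j)$. This tensor product is exact for the monomial. So reproduction follows once we prove convergence.

*Step 2 (a tensor product majorant).* Consider the univariate operators
$$T_jf(\xi)=\sum_{m_jx=\xi}\sum_{k<n}|D_k(x)|f(x).$$
By Lemma 3.2, there is $\lambda<1$ with $T_js\le\lambda s$ and $T_j1\le1+C_ns$ for all $j$. Thus $T_j^\ell s\le\lambda^\ell$ and $T_j^\ell1\le1+C_n/(1-\lambda)$. On nonnegative functions, $T$ is dominated by $T_1\otimes\dots\otimes T_d$. Hence
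$$T^\ell1\le C_n,\qquad T^\ell s_j\le C_n\lambda^\ell. \tag{3.12}$$

*Step 3 (convergence).* Let $F_\ell$ be the piecewise multilinear interpolant of $c^{(\ell)}$ on $M^{-\ell}\mathbb Z^d$. The values of $F_{\ell+1}-F_\ell$ on $M^{-\ell-1}\mathbb Z^d$ have the Fourier series
$$\det M\,(A_{M,n}-A_{M,1})(x)\,\hat c^{(\ell)}(Mx).$$
By Lemma 3.2(i), $|A_{M,n}-A_{M,1}|(x)\le C_n\sum_js_j(Mx)$. Then (2.2) and (3.12) give $\|F_{\ell+1}-F_\ell\|_\infty\le C_n\lambda^\ell$. So the $F_\ell$ converge uniformly. Their supports are uniformly bounded, and therefore the scheme converges for all bounded data. ∎

## 4. Hölder regularity of $\mathcal S_{\mathbf a_{M,n}}$

We write $\alpha_{M,n}$ for the Hölder exponent, $\alpha_{m,n}$ if $d=1$, and $\alpha^\otimes_{M,n}=\min_j\alpha_{m_j,n}$. Subsection 4.1 contains general bounds. We apply them to $M=\operatorname{diag}(2,m)$ in subsection 4.2, and to large $n$ in subsections 4.3 and 4.4.

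### 4.1. Upper and lower bounds

The first bound uses the projection argument given by Han [9] for $M=2I_d$.

**Proposition 4.1.** *Let $\mathcal S_{\mathbf p}$ be a convergent interpolatory scheme with dilation $M$ that reproduces polynomials of degree $2n-1$, and let $\mathbf p$ be supported in the box $|\beta_j|<m_jn$. Then its Hölder exponent is at most $\alpha^\otimes_{M,n}$. In particular, $\alpha_{M,n}\le\alpha^\otimes_{M,n}$.*

*Proof.* By reproduction, $\sum\mathrm p(\beta)\beta_1^\nu=\delta_{\nu,0}$ for $0\le\nu<2n$, where the sum runs over any coset of $M\mathbb Z^d$. Hence the mask
$$\bar{\mathrm p}(\beta_1)=(m_2\cdots m_d)^{-1}\sum_{\beta_2,\dots,\beta_d}\mathrm p(\beta)$$
satisfies the same equations on each coset of $m_1\mathbb Z$. Such a coset has at most $2n$ points with $|\beta_1|<m_1n$, so these Vandermonde systems force $\bar{\mathbf p}=\mathbf a_{m_1,n}$.

By the product formula for $\hat\phi$, integrating $\phi$ over the last $d-1$ variables gives the univariate basic limit function. This function is at least as smooth as $\phi$. The other coordinates are treated in the same way. ∎

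**Lemma 4.2.**

*(i) Let $r\in\mathbb N_0$. If $T^\ell s_j^{r+1}\le C_n\lambda_j^\ell$ for all $\ell$ and $j$, then $\alpha_{M,n}\ge\min_j\log_{m_j}(1/\lambda_j)$.*

*(ii) If $M^Nx=x$ in $\mathbb T^d$ and $x_j\neq0$, then $\prod_{h<N}|A_{M,n}(M^hx)|\le m_j^{-N\alpha_{M,n}}$.*

*Proof.* (i) Fatou's lemma and (3.12) give $\sum_\beta|\hat\phi(\xi+2\pi\beta)|\le\liminf_\ell T^\ell1(\xi)\le C_n$. Hence $\hat\phi\in L^1$ and, by (2.2),
$$\int_{\mathbb R^d}|\hat\phi(\xi)|\,s_j(M^{-\ell}\xi)^{r+1}d\xi=\int_{\mathbb R^d}|\hat c^{(\ell)}|\,s_j^{r+1}|\hat\phi|\le C_n\lambda_j^\ell .$$
For $\pi m_j^{\ell-1}\le|\xi_j|\le\pi m_j^\ell$, we have $s_j(M^{-\ell}\xi)\ge\tau_{m_j}$. So $\int|\hat\phi||\xi_j|^\alpha<\infty$ whenever $\alpha>0$ and $m_j^\alpha\lambda_j<1$. If this holds for all $j$, then $\phi\in C^\alpha$.

(ii) Let $\phi\in C^\alpha$ and take an integer $K>\alpha$. The $K$-th difference of $c^{(\ell)}$ in direction $j$ has at most $C_n(\det M)^\ell$ nonzero entries, each bounded by $C_nm_j^{-\ell\alpha}$. We evaluate its Fourier series at $x$ by (2.1) and get
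$$|1-e^{-\mathrm ix_j}|^K\prod_{h<\ell}|A_{M,n}(M^hx)|\le C_nm_j^{-\ell\alpha}.$$
Now let $\ell\to\infty$ through multiples of $N$. ∎

To control mixed differences, we introduce
$$Lf(\xi)=\sum_{Mx=\xi}|Q_{M,n}(x)|f(x),\qquad\text{so that}\qquad T(s_1\cdots s_d\,f)=s_1\cdots s_d\,Lf.$$
For integers $0\le r\le(n-d)_+$, let $\rho_r(M,n)$ be the infimum of all $\lambda>0$ such that $L^\ell\bar s^{\,r}\le C_n\lambda^\ell\bar s^{\,r}$ for all $\ell$. It is finite by (3.11).

**Proposition 4.3.** *For $0\le r\le(n-d)_+$,*
$$\alpha_{M,n}\ge\min_j\ \min_{J\ni j}\ \log_{m_j}\frac1{\rho_r(M_J,n)} .$$

*Proof.* Fix $j$ and $\lambda>\lambda_0>\max_{J\ni j}\rho_r(M_J,n)$. For $J\ni j$, let $T_J$ be the transfer operator of $A_{M_J,n}$ and put
$$f_J=\big(\max_{i\in J}s_i\big)^r\prod_{i\in J}s_i,\qquad g_J=\sum_{\ell\ge0}\lambda_0^{-\ell}T_J^\ell f_J.$$
Then $f_J\le g_J\le C_nf_J$ and $T_Jg_J\le\lambda_0g_J$. We regard $f_J$ and $g_J$ as functions on $\mathbb T^d$ and write
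$$A_{M,n}(x)=\sum_{k=(k_i)_{i\notin J},\ |k|<n}A_{M_J,n-|k|}(x_J)\prod_{i\notin J}D_{k_i}(x_i).$$
The function $D_0\ge0$ sums to $1$ over preimages. So the term $k=0$ contributes at most $\lambda_0g_J$ to $Tg_J$.

For $k\ne0$, let $J'=J\cup\{i:k_i>0\}$ and $r'=\min\{r,(n-|k|-|J|)_+\}$. By (3.11) and Lemma 3.2(i), the modulus of the $k$-th term times $g_J(x)$ is at most
$$C_n\big(\max_{i\in J'}\sigma_i\big)^{r'+|k|-|J'\setminus J|}\prod_{i\in J'}\sigma_i .$$
The exponent is at least $\min\{r,(n-|J'|)_+\}=r$, so this is at most $C_nf_{J'}(Mx)$. Therefore
$$Tg_J\le\lambda_0g_J+C_n\sum_{J'\supsetneq J}g_{J'}.$$
For large $K$, the function $g=\sum_{J\ni j}K^{|J|}g_J$ satisfies $Tg\le\lambda g$ and $g\ge s_j^{r+1}$. The claim follows from Lemma 4.2(i). ∎

For $d=1$, nonnegativity of the symbol gives a converse. This is a form of a well-known fact, cf. [7, 11].

**Lemma 4.4.** *If $0\le r<n$ and $\alpha_{m,n}<2r+2$, then $\rho_r(m,n)\le m^{-\alpha_{m,n}}$.*

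*Proof.* Let $\alpha<\alpha_{m,n}$, and let $v_\ell$ be the sequence with Fourier series $s^{r+1}\hat c^{(\ell)}$. It is a multiple of a difference of $c^{(\ell)}$ of order $2r+2$, so $|v_\ell|\le C_nm^{-\ell\alpha}$. Since $A_n\ge0$,
$$sL^\ell s^r=T^\ell s^{r+1}=\sum_\beta v_\ell(m^\ell\beta)e^{-\mathrm i\beta\xi}.$$
These trigonometric polynomials have degree bounded independently of $\ell$. By (3.11), they are divisible by $s^{r+1}$. Division by $s^{r+1}$ is bounded on the finite-dimensional space of such polynomials. Hence $L^\ell s^r\le C_nm^{-\ell\alpha}s^r$. ∎

### 4.2. The dilations $\operatorname{diag}(2,m)$

**Theorem 4.5.** *If $M=\operatorname{diag}(2,m)$, $m\ge2$ and $n\ge2$, then $\alpha_{M,n}>1$.*

*Proof.* We apply Proposition 4.3 with $r=0$.

*Step 1 ($J=\{j\}$).* By Lemma 3.2(iii), $L1\le1/m_j$, with strict inequality except possibly at $\pi$. The point $\pi$ has the preimage $\pi/m_j\ne\pi$, at which $Q_n>0$. Thus the continuous function $L^21$ is everywhere less than $m_j^{-2}$. So $\rho_0(m_j,n)<1/m_j$.

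*Step 2 ($J=\{1,2\}$).* Let $Q^*=\max_{k\le n}Q_k(x_2)$, $t=\sqrt{1-\sigma_1}$ and
$$U=Q_n(x_2),\qquad V=t\sum_{k=1}^{n-1}c_k\sigma_1^{k-1}Q_{n-k}(x_2).$$
By (3.6), both $U$ and $(1+t)V$ lie in $[0,Q^*]$, and
$$\sum_{2x_1=\xi_1}|Q_{M,n}(x)|=\frac{U+(1-t)V+|U-(1+t)V|}4\le\frac{\max\{U,(1+t)V\}}2\le\frac{Q^*}2 .$$
We sum over $x_2$ and use Lemma 3.1(ii). At most one preimage is low, so
$$L1\le\frac{(m+1)\tau_m}4\le\frac{3\pi^2}{32m}<\frac1m.$$
Hence $\rho_0(M,n)<1/m$. ∎

### 4.3. Odd largest entry

**Proposition 4.6.** *Let $r=\lceil\log^2n\rceil$, and let $\Lambda(M)$ be the maximum of $\kappa_{m_i}\prod_{j\ne i}\tau_{m_j}$ over all $i$ with $m_i$ odd, or $0$ if there is no such $i$. Then, as $n\to\infty$,*
$$\rho_r(M,n)\le\frac{\Lambda(M)+o(1)}{\sqrt{\pi n}} .$$

*Proof.* Let $Z$ be the set of all $x\in\mathbb T^d$ with $s_j\ge3/4$ for at least two indices $j$.

*Step 1 (estimates for the symbol).* We claim that, uniformly for $x$ with $s_i\ge3/4$,

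(a) $Q_{M,n}=O(n^{-1/2})$,

(b) $Q_{M,n}=O(n^{-1}\log n)$ if $\sigma_i\le3/4$ or $x\in Z$,

(c) $Q_{M,n}=Q_n(x_i)\prod_{j\ne i}Q_\infty(x_j)+O(n^{-3/2})$ if $\sigma_j\le3/4$ for all $j\ne i$, where $Q_\infty=\lim_nQ_n$.

By Lemma 3.2(i), $\sum_\nu|B_\nu|\le C$ and $|B_\nu|\le C/(\nu+1)$, because convolution preserves this pair of bounds. By Lemma 3.1(iii), $Q_k(x_i)\le Ck^{-1/2}$ and
$$|Q_{k-\nu}(x_i)-Q_k(x_i)|\le C\nu k^{-3/2},\qquad 0\le\nu\le k/2. \tag{4.1}$$
Splitting (3.10) at $\nu=n/2$ gives (a). If $\sigma_i\le3/4$, then $Q_k(x_i)\le(3/4)^{k-1}$, and the same splitting gives $O(1/n)$. In case (c), $|B_\nu|\le C(\nu+1)^d(3/4)^\nu$ and $\sum_\nu B_\nu=\prod_{j\ne i}Q_\infty(x_j)$. So (c) follows from (4.1).

Finally, let $s_j\ge3/4$ for some $j\ne i$. Then $|q_\nu(x_j)|\le C(\nu+1)^{-3/2}$. Splitting at $\nu=k/2$ and using (4.1), we get
$$\sum_{\nu<k}q_\nu(x_j)Q_{k-\nu}(x_i)=Q_k(x_j)Q_k(x_i)+\sum_{\nu<k}q_\nu(x_j)\,(Q_{k-\nu}-Q_k)(x_i)=O(1/k).$$
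Now $Q_{M,n}$ is the convolution of this sequence with a sequence of size $O(1/(\nu+1))$ that comes from the remaining coordinates. This completes (b).

*Step 2 (a test function).* Let $\Phi=n^{1/4}\bar s^{\,r}$ on $Z$ and $\Phi=\bar s^{\,r}$ elsewhere. For fixed $n$, it is comparable to $\bar s^{\,r}$. So it suffices to show that
$$L\Phi\le(\Lambda(M)+o(1))(\pi n)^{-1/2}\,\Phi .$$
Choose $\eta\in(0,\frac14)$ such that $\sin^2(y/2)<1-\eta$ for every odd multiple $y\ne\pi$ in $\mathbb T$ of any $\pi/m_i$.

Fix $\xi$. At its preimages $x$, we have $\bar\sigma=\bar s(\xi)$ and $\Phi(\xi)\ge\bar\sigma^r$. We go through the following cases in order. In each of them, $|Q_{M,n}(x)|\Phi(x)/\Phi(\xi)=o(n^{-1/2})$ uniformly. (If $\Phi(\xi)=0$, the numerator vanishes by (3.11).)

1. $\bar s(x)\le1-\eta$. By (3.11), the ratio is at most $Cn^{d+1}(1-\eta)^r$. From now on, $s_i(x)>1-\eta$ for some $i$.
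2. $\bar\sigma\le1-n^{-1/2}$. Since $x_i$ is high, Lemma 3.4 bounds the ratio by $Cn^{d+1}(1-n^{-1/2})^{n-d-r}$. From now on, $\bar\sigma>1-n^{-1/2}$, and so $\bar\sigma^r=1-o(1)$.
3. $x\in Z$ or $\sigma_i\le3/4$. By (b), the ratio is $O(n^{-3/4}\log n)$.
4. $x\notin Z$ and $\xi\in Z$. By (a), the ratio is $O(n^{-3/4})$.

For the remaining preimages, $x,\xi\notin Z$ and $\sigma_i>3/4$. Then $\sigma_j<3/4$ for $j\ne i$. So $i$ is determined by $\xi$, and $\sigma_i=\bar\sigma=1-o(1)$. Thus $x_i$ is within $o(1)$ of an odd multiple of $\pi/m_i$. For large $n$, the choice of $\eta$ forces this multiple to be $\pi$. Hence $m_i$ is odd, and $x_i=\pi+o(1)$ is determined by $\xi_i$.

By Lemma 3.1(ii), the main term in (c) vanishes unless all the other $x_j$ are low. This happens for at most one preimage. By Lemma 3.1(ii) and (iii), the main term is then at most
$$(\kappa_{m_i}+o(1))(\pi n)^{-1/2}\prod_{j\ne i}\tau_{m_j}.$$
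Since $\Phi(x)\le1$ and $\Phi(\xi)=1-o(1)$ here, summing over the $\det M$ preimages proves the claim. ∎

**Theorem 4.7.** *Let $m_*$ be odd. There is $n_0=n_0(M)$ such that*
$$\alpha_{M,n}=\alpha^\otimes_{M,n}=\alpha_{m_*,n}\qquad\text{for all } n\ge n_0.$$
*Moreover, $\alpha_{M,n}=\log_{m_*}\big(\sqrt{\pi n}/\kappa_{m_*}\big)+o(1)$ as $n\to\infty$.*

*Proof.* Write $m=m_*$ and $r=\lceil\log^2n\rceil$.

*Step 1.* The point $\pi$ is fixed under multiplication by $m$. Lemmas 4.2(ii) and 3.1(iii) give $m^{-\alpha_{m,n}}\ge R_n(1)\sim\kappa_m/\sqrt{\pi n}$. Propositions 4.3 and 4.6 with $d=1$ give the opposite asymptotic inequality. Thus
$$m^{-\alpha_{m,n}}\sim\kappa_m/\sqrt{\pi n}. \tag{4.2}$$

*Step 2.* By Propositions 4.1 and 4.3, it remains to show that $\rho_r(M_J,n)\le m_j^{-\alpha_{m,n}}$ for all $j\in J$ and large $n$.

If $m_j<m$, this holds because the left side is $O(n^{-1/2})$, while $\sqrt n\,m_j^{-\alpha_{m,n}}\to\infty$ by (4.2). If $m_j=m$ and $J=\{j\}$, it is Lemma 4.4, which applies since $\alpha_{m,n}=O(\log n)$.

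Let $m_j=m$ and $|J|\ge2$. By Proposition 4.6 and (4.2), it is enough to show $\Lambda(M_J)\le\kappa_m/2$. The term $i=j$ in $\Lambda(M_J)$ obeys this bound, because it contains a factor $\tau\le\frac12$. A term with $i\ne j$ is at most $\kappa_3\tau_m$. Since $\kappa_3<\frac15$ and $\tau_m\le\frac\pi2\kappa_m$, it obeys the bound as well. ∎

### 4.4. Even largest entry

For even dilations, the coordinates of an orbit can take turns in being close to $\pi$. The next lemma limits this effect.

**Lemma 4.8.** *If all $m_j$ are even, then for all $x$ and $\ell\ge1$*
$$\prod_{h<\ell}\max\{\bar s(M^hx),\tfrac12\}\le C\cos^{2\ell}\frac\pi{2(\det M+1)} .$$

*Proof.* The $h$-th factor equals $\cos^2(\pi v_h/2)$, where
$$v_h=\min\Big\{\tfrac12,\ \tfrac1\pi\min_j\operatorname{dist}_{\mathbb T}(m_j^hx_j,\pi)\Big\}.$$
Assign each $h<\ell$ with $v_h<\frac12$ to one minimizing index $j$. Let $h_1<\dots<h_p$ be the times assigned to $j$. Multiplication by $m_j$ maps $\pi$ to $0$, so
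$$m_j^{h_{i+1}-h_i}\,v_{h_i}\ge1-v_{h_{i+1}},\qquad 1\le i<p.$$
Multiplying these inequalities gives $\prod_{i<p}v_{h_i}/(1-v_{h_i})\ge\frac12m_j^{-\ell}$.

For each $j$ with $p\ge1$, we replace $v_{h_p}$ by $\frac12$. This changes the product in the lemma by a factor of at most $2^d$. Now the numbers $y_h=\log\frac{v_h}{1-v_h}\le0$ have mean at least $-\log\det M-d/\ell$.

The function $e^y/(1+e^y)$ is increasing and convex for $y\le0$. By Jensen's inequality, the mean of the $v_h$ is at least $1/(\det M+1)-C/\ell$. Since $\log\cos$ is decreasing and concave on $[0,\pi/4]$, a second use of Jensen's inequality gives the claim. ∎

**Theorem 4.9.** *Let $m_*$ be even.*

*(i) If some $m_i$ is odd, then $\alpha_{M,n}\sim\frac12\log_{m_*}n$ as $n\to\infty$.*

*(ii) If all $m_j$ are even, then*
$$\liminf_{n\to\infty}\frac{\alpha_{M,n}}n\ge-2\log_{m_*}\cos\frac\pi{2(\det M+1)} .$$
*For $M=m_*I_d$, the limit exists and equals the right side.*

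*(iii) If $d\ge2$, then $\limsup_{n\to\infty}\alpha_{M,n}/\alpha^\otimes_{M,n}<1$.*

*Proof.* *Step 1 (periodic orbits).* For even $m$ and $N\in\mathbb N$, let $\theta=\pi/(m^N+1)$. Up to sign, multiplication by $m$ permutes cyclically the points
$$m\theta,\ m^2\theta,\ \dots,\ m^N\theta=\pi-\theta. \tag{4.3}$$
They have period $2N$. The last point is high and the others are low. On these points, $\sigma$ takes $N$ distinct positive values. One of them is $\cos^2(\theta/2)\in[\frac34,1)$, and the others are less than $\frac12$. Signs play no role below, since $A_{M,n}$ is even in each variable.

*Step 2 (claim (i)).* Propositions 4.3 and 4.6 give $\alpha_{M,n}\ge\frac12\log_{m_*}n-C$.

For the upper bound, let $m_j=m_*$. Take $x_i=\pi$, take $x_j$ from (4.3) with $m=m_*$, and set the other coordinates to $0$. By Lemma 3.5(ii) for $M_{\{i,j\}}$, the product of $|A_{M,n}|$ over $2N$ steps is asymptotic to a positive multiple of $n^{-N-2}$. Lemma 4.2(ii) gives
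$$\limsup_n\frac{\alpha_{M,n}}{\log_{m_*}n}\le\frac12+\frac1N .$$
Now let $N\to\infty$.

*Step 3 (claim (ii)).* Let $r=n-d\ge0$. We iterate (3.11) for $M_J$ and use Lemma 4.8 and $\det M_J\le\det M$. This gives
$$\rho_r(M_J,n)\le Cn^d\cos^{2r}\frac\pi{2(\det M+1)}.$$
The lower bound follows from Proposition 4.3.

For $M=mI_d$, take $N=d$ and $x=(m\theta,\dots,m^d\theta)$. Every $M^hx$ is a signed permutation of $x$, so $A_{M,n}(M^hx)=A_{M,n}(x)$. By Lemma 3.5(i), $|A_{M,n}(x)|^{1/n}\to\cos^2(\theta/2)$. Lemma 4.2(ii) gives the matching upper bound.

*Step 4 (claim (iii)).* Suppose first that $M$ has odd entries, and let $m'<m_*$ be the largest of them. By (4.2) and by (ii) with $d=1$, we have $\alpha^\otimes_{M,n}\sim\frac12\log_{m'}n$. By (i), the ratio in (iii) tends to $\log m'/\log m_*<1$.

Now let all entries be even, and put $\sigma_*=\cos^2\frac\pi{2(m_*+1)}$. By (ii) with $d=1$, $\alpha^\otimes_{M,n}/n\to-\log_{m_*}\sigma_*$. Choose $j$ with $m_j=m_*$, an index $i\ne j$, and $N$ with $m_i^N>m_*$. Let $x_j=\pi-\pi/(m_*+1)$, take $x_i$ from (4.3) with $m=m_i$, and set the other coordinates to $0$.

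Along the orbit, the $j$-th coordinate is high and $\sigma_j=\sigma_*$. Once in every $N$ steps, $\sigma_i=\cos^2(\theta/2)>\sigma_*$. In the other steps, $\sigma_i<\frac12<\sigma_*$. Lemma 3.5(i) for $M_{\{i,j\}}$ and Lemma 4.2(ii) give
$$\limsup_n\frac{\alpha_{M,n}}n\le-\frac1N\log_{m_*}\Big(\sigma_*^{N-1}\cos^2\frac\theta2\Big)<-\log_{m_*}\sigma_* .$$
This proves (iii). ∎

**Example 4.10.** For $M=\operatorname{diag}(2,3)$, the dilation favored in [2], Theorem 4.7 gives
$$\alpha_{M,n}=\tfrac32+\tfrac12\log_3(\pi n)+o(1).$$
For the Han–Jia schemes, $M=2I_2$, Theorem 4.9 gives
$$\frac{\alpha_{M,n}}n\to\log_2\frac8{5+\sqrt5}\approx0.145,\qquad\text{whereas}\qquad\frac{\alpha^\otimes_{M,n}}n\to\log_2\frac43\approx0.415 .$$

## 5. Conclusions

We have shown that the interpolatory schemes of [2] and [10] belong to a family that converges for every order, dimension and diagonal dilation. For $d\ge2$ and large orders, the parity of the largest dilation factor decides whether the reduced support costs regularity. If that factor is odd, the Hölder exponent is optimal in the sense of Proposition 4.1. If it is even, a positive fraction of the tensor product exponent is lost.

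Two questions remain open. Our proof gives no explicit value of $n_0(M)$, and we do not know whether $\alpha_{M,n}=\alpha^\otimes_{M,n}$ for all $n$ when $M=\operatorname{diag}(2,m)$ with $m$ odd. We have also not determined the exact growth rate when the entries of $M$ are all even but not all equal.
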